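\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Mn}{\operatorname{M}_n(\mathbb R)}
\newcommand{\rr}{\rho^{\mathbb R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}

\title{Signed Gaussian elimination for band matrices without norm restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{absolute value equation} $z-A|z|=b$ with a real $n\times n$ matrix $A$ is uniquely solvable for all $b$ exactly if the sign-real spectral radius $\rr(A)$ is below one. For matrices of any fixed bandwidth we extend signed Gaussian elimination to this whole range. The number of operations is polynomial in $n$ and $1/(1-\rr(A))$. For rational data a second variant takes quasi-polynomial time, however close $\rr(A)$ is to one. We also show that the original sign rule is valid for symmetric tridiagonal $|A|$ up to the sharp bound $\|A\|_\infty\le 3/5$, which corrects a statement of Radons and Rump.
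\end{abstract}

\section{Introduction}

Given a matrix $A$ in the set $\Mn$ of real square matrices of order $n$ and a vector $b\in\R^n$, the \textit{absolute value equation} (AVE) asks for $z\in\R^n$ with
\begin{align}\label{ave}
z-A|z|=b\,.
\end{align}
It goes back to Rohn's work on interval equations \cite{Roh89} and is equivalent to the linear complementarity problem (LCP). There is a unique solution for every $b$ if and only if $\rr(A)<1$, where $\rr$ is the sign-real spectral radius. This case corresponds to LCPs with a $P$-matrix, for which no polynomial algorithm is known.

The signed Gaussian elimination (SGE) of \cite{Rad16} gives $z_i$ the sign of $b_i$ at an index where $|b_i|$ is largest, eliminates $z_i$, and repeats. The main theorem of Radons and Rump \cite[Thm.~3.1]{RR20} asserts that this sign is right under each of the following conditions:
\begin{enumerate}
\item[(C1)] $\|A\|_\infty<1/2$;
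\item[(C2)] $\|A\|_\infty\le1/2$, with $A$ irreducible;
\item[(C3)] $\|A\|_\infty\le2/3$, with $A$ strictly diagonally dominant;
\item[(C4)] $\|A\|_\infty<1$, with $|A|$ symmetric and tridiagonal and $n\ge2$.
\end{enumerate}
From it they derive the correctness of the SGE and the finite termination of the full step Newton method of \cite{GBRS15}.

Other methods reach further. The AVE is solvable in polynomial time if $\rho(|A|)<1$ or $\|A\|_2<1$, see \cite[Sec.~2.4.2]{HMH24}. Chen and Xia \cite{CX26} show that $O(n)$ sign flips suffice if $\|A\|_\infty$ is at most a fixed $r<1$. The algorithms of E.-Nagy and V\'egh \cite{EV26} and of Ma, V\'egh and Vladu \cite{MVV26} give bounds polynomial in the input size and the optimized handicap of the LCP. G\"artner and Sprecher \cite{GS12} solve $P$-matrix LCPs with tridiagonal or Hessenberg matrices in polynomial time, and ask whether this is possible for every fixed bandwidth or half-bandwidth.

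We show that for band matrices no norm condition and no symmetry is needed, provided that $b$ is corrected before the sign is read off. If $A$ has bandwidth $k$ and $\rr(A)\le1-1/m$, where $m\ge2$, then the resulting SGE finds the exact solution in
\[
n^{O(k)}(km)^{O(k^2)}
\]
operations (Theorem~\ref{main}). For fixed $k$ and $m$ it is strongly polynomial. A second way of computing the correction needs only one side of the band and takes $(n\log m)^{O(k\log n)}$ operations. For fixed $k$ this is quasi-polynomial on all rational inputs with $\rr(A)<1$. To our knowledge these are the first such bounds for general fixed bandwidth that depend on $A$ only through $\rr(A)$. We do not obtain a bound polynomial in $n$ and $\log m$, so the question of \cite{GS12} is answered only in part.

\textit{Outline of this note:} Section~\ref{sec:prelim} collects facts about $\rr$. Section~\ref{sec:sign} introduces the corrected sign rule and bounds its cost, and Section~\ref{sec:sge} derives the main result. In Section~\ref{sec:newton} we determine the range of the uncorrected rule; it turns out that (C4) is not sufficient as stated. Section~\ref{sec:compare} shows that our range is not covered by norm or handicap conditions.

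\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|=\|\cdot\|_\infty$, $\log=\log_2$, and $\one$ for the vector of ones. Moduli, maxima and inequalities of arrays are taken entry by entry. Subvectors and submatrices are written $z_J$ and $A_{JU}$, and $D$ always stands for a real diagonal matrix. For $1\le k<n$, the matrix $A$ has \textit{bandwidth} $k$ if $a_{ij}=0$ for $|i-j|>k$, and \textit{upper bandwidth} $k$ if $a_{ij}=0$ for $j>i+k$. An \textit{operation} is an exact arithmetic operation or a comparison. All constants in $O(\cdot)$ are absolute.

A \textit{signature} is a matrix $S$ with $|S|=I$. The \textit{sign-real spectral radius} $\rr(A)$ is the largest modulus of a real eigenvalue of $SA$, over all signatures $S$. It is at most $\rho(|A|)$ and at most every $p$-norm of $A$. We use two known results. For the first see \cite{Roh89,Rum97} or \cite[Thm.~2.1]{RR20}. The second is due to Rump \cite{Rum97}, see also \cite[Thm.~2.10]{MVV26}.

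\begin{theorem}\label{known}
Let $A\in\Mn$.
\begin{enumerate}
\item The following are equivalent: $\rr(A)<1$; equation \eqref{ave} has exactly one solution for each $b$; $\det(I-AS)>0$ for each signature $S$.
\item For distinct indices $i_1,\dots,i_\ell$, $\ell\ge1$, we have
\[
|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_\ell i_1}|^{1/\ell}\ \le\ (3+2\sqrt2)\,\rr(A)\,.
\]
\end{enumerate}
\end{theorem}

Let $\rr(A)<1$. As in \cite[Cor.~2.12]{MVV26}, the second part yields a scaling. Give the arc $(i,j)$ the weight $|a_{ij}|/6$, and let $d_i$ be the largest product of weights along a walk starting at $i$, where the empty walk counts as $1$. All cycles have product below one, so the Bellman--Ford algorithm finds $d$ in $O(n^3)$ operations, and $|a_{ij}|d_j\le6d_i$. Replacing $a_{ij},b_i,z_i$ by $a_{ij}d_j/d_i,\ b_i/d_i,\ z_i/d_i$ preserves \eqref{ave}, the zero pattern of $A$, and $\rr(A)$. We may therefore assume, with an integer $m\ge2$, that
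\begin{align}\label{normal}
\|A\|\le6n\,,\qquad \rr(A)\le1-\frac1m\,,\qquad\text{and we put}\quad K\equiv(40nm)^n .
\end{align}

\begin{lemma}\label{cond}
Assume \eqref{normal} and $\|D\|\le1+\frac1{2m}$. Then every principal submatrix $B$ of $I-DA$ satisfies
\[
(4m)^{-n}\le\det B\le(10n)^n\qquad\text{and}\qquad\|B^{-1}\|\le K\,.
\]
\end{lemma}

\begin{proof}
Put $r=1+1/m$, so that $\rr(rA)<1$. The function $\det(I-DA)=\det(I-AD)$ is affine in each diagonal entry of $D$. By Theorem~\ref{known} it is positive at the vertices of $[-r,r]^n$, hence on the whole cube. An affine function $g\ge0$ on $[-r,r]$ satisfies $g(t)\ge(1-|t|/r)g(0)$, and $1-|t|/r\ge1/(4m)$ for $|t|\le1+\frac1{2m}$. Applying this to each entry gives $\det(I-DA)\ge(4m)^{-n}$. The other principal minors arise by setting entries of $D$ to zero.

The rows of $B$ have $1$-norm at most $10n$. Thus $\det B\le(10n)^n$, and all cofactors have modulus at most $(10n)^{n-1}$. Cramer's rule bounds the inverse.
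\end{proof}

In particular, if $\rr(A)<1$, then $I-AD$ has positive principal minors for $\|D\|\le1$, and all principal submatrices of $A$ define uniquely solvable AVEs. The following consequence is standard.

\begin{lemma}\label{delete}
Let $\rr(A)<1$, $i\in[n]$ and $J=[n]\setminus\{i\}$. If $z$ solves \eqref{ave} and $\zeta-A_{JJ}|\zeta|=b_J$, then $\sign(z_i)=\sign(b_i+A_{iJ}|\zeta|)$.
\end{lemma}

\begin{proof}
Let $\eta=b_i+A_{iJ}|\zeta|$ and extend $\zeta$ by $\zeta_i=0$. Write $|z|-|\zeta|=D(z-\zeta)$ with $\|D\|\le1$. Then $(I-AD)(z-\zeta)=\eta e_i$, so $z_i$ is $\eta$ times a quotient of two principal minors of $I-AD$.
\end{proof}

\section{The sign theorem}\label{sec:sign}

Throughout this section \eqref{normal} holds and $z$ solves \eqref{ave}. Elimination may destroy the band, so we keep the variables of known sign in the system. Let $\emptyset\ne J\subseteq[n]$, and suppose that for each $i\notin J$ we know $s_i\in\{\pm1\}$ with $s_iz_i=|z_i|$. Let $\Sigma$ be diagonal with entries $s_i$ outside $J$ and $0$ on $J$. We set
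\begin{align}\label{reduced}
\hat z\equiv(I-A\Sigma)^{-1}b\,,\qquad
c_i\equiv\begin{cases}\hat z_i,&i\in J,\\0,&i\notin J.\end{cases}
\end{align}
Then $c_J$ is the right hand side that remains when the known variables are eliminated. For $J=[n]$ we have $c=b$. Define $F(x)\equiv x-T(x)$, where
\[
T_i(x)\equiv\begin{cases}|c_i+(Ax)_i|,&i\in J,\\ s_i(Ax)_i,&i\notin J,\end{cases}
\qquad\text{and put}\quad y\equiv|z|-\Sigma\hat z\,.
\]
From $z-\hat z=Ay$ we get $F(y)=0$ and $z_J=(c+Ay)_J$. Since $|T(x)-T(x')|\le|A(x-x')|$, for all $x,x'$ there is a $D$ with
\begin{align}\label{slope}
F(x)-F(x')=(I-DA)(x-x')\,,\qquad\|D\|\le1\,.
\end{align}
By Lemma~\ref{cond} this implies
\begin{align}\label{lip}
K^{-1}\|x-x'\|\ \le\ \|F(x)-F(x')\|\ \le\ 7n\,\|x-x'\|\,.
\end{align}
In particular $\|y\|\le K\|F(0)\|=K\|c\|$. If $c=0$, then $z=\hat z$ and we are done. For $c\ne0$ we call $x$ a \textit{corrector} if $\|F(x)\|\le K^{-4}\|c\|$.

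\begin{proposition}\label{rule}
Let $x$ be a corrector and $\tilde c\equiv c+Ax$. Then $\sign(z_i)=\sign(\tilde c_i)\ne0$ for every $i\in J$ with $|\tilde c_i|=\|\tilde c_J\|$.
\end{proposition}

\begin{proof}
The vector $(I-\Sigma A)y$ equals $|z_J|$ on $J$ and vanishes elsewhere. Hence $\|y\|\le K\|z_J\|$, and $0<\|c\|\le(1+6nK)\|z_J\|\le K^2\|z_J\|$. By \eqref{lip} and $K>12n$,
\[
\|\tilde c_J-z_J\|\ \le\ 6n\|x-y\|\ \le\ 6nK^{-3}\|c\|\ <\ \tfrac12\|z_J\|\,.
\]
So $|\tilde c_i|>\frac12\|z_J\|>|\tilde c_i-z_i|$ for the indices in question.
\end{proof}

The difficulty lies in finding a corrector. The map $T$ need not be a contraction, and the required accuracy is exponentially small.

\begin{theorem}\label{signthm}
Assume \eqref{normal} and $c\neq0$. A corrector, and with it the sign of a further entry of $z$, can be computed in
\begin{enumerate}
\item $n^{O(k)}(km)^{O(k^2)}$ operations if $A$ has bandwidth $k$;
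\item $(n\log m)^{O(k\log n)}$ operations if $A$ has upper bandwidth $k$.
\end{enumerate}
\end{theorem}

For the first part we search a grid by dynamic programming, which is a familiar tool for sparse constraints, see e.g.\ \cite{BM18}. A uniform grid would be exponentially large. We refine only near the cell just found, and show that this cell is always close to $y$ in at least one coordinate. This way of counting progress resembles the certificate argument of Blum and Impagliazzo \cite{BI87}. The second part uses nested bisection, as known for contraction maps \cite{FGMS20} and, along separators, for stochastic games \cite{CMSS23}.

In the next two lemmas $A$ has bandwidth $k$, and
\[
w\equiv2k+1\,,\qquad\gamma\equiv\frac1{6mw}\,,\qquad M\equiv(12mw)^{w+3}.
\]
The first one says that a small relative change of $v$ limits the cancellation in all rows of $Av$ at once, with constants independent of $n$.

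\begin{lemma}\label{cancel}
For every $v\in\R^n$ there is a $v'$ with $|v|\le|v'|\le(1+\gamma)|v|$ and
\[
|Av'|\ \ge\ (1-\gamma)^w\max\Bigl\{\,|Av|,\ \frac1{\gamma M}|A||v|\,\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $t_\ell=(\gamma/2)^\ell$ for $\ell\in[w+1]$. As $t_{\ell+1}/\gamma=t_\ell/2$, the open intervals $(t_\ell/2,\,t_\ell/\gamma)$ are pairwise disjoint.

Start with $u=v$ and treat the indices $j$ with $v_j\ne0$ one after another. At step $j$, consider the ratios $q_i=|(Au)_i|/|a_{ij}v_j|$ for the at most $w$ rows with $a_{ij}\ne0$. One of the $w+1$ intervals contains none of them. With the corresponding $t=t_\ell$, change $u_j$ from $v_j$ to $(1+t)v_j$. The new ratios satisfy $q_i'\ge|q_i-t|$. If $q_i\le t/2$, then $q_i'\ge t/2\ge q_i$. If $q_i\ge t/\gamma$, then $q_i'\ge(1-\gamma)q_i\ge t$. In both cases
\[
q_i'\ \ge\ \max\{(1-\gamma)q_i,\ t_{w+1}/2\}\,.
\]
Let $v'$ be the final vector. Each entry of $Au$ is changed at most $w$ times, so for all $i,j$
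\[
|(Av')_i|\ \ge\ (1-\gamma)^w\max\bigl\{|(Av)_i|,\ \tfrac12t_{w+1}|a_{ij}v_j|\bigr\}.
\]
Finally $\max_j|a_{ij}v_j|\ge(|A||v|)_i/w$, and $\gamma M=2(12mw)^{w+2}\ge2w/t_{w+1}$.
\end{proof}

\begin{lemma}\label{close}
Let $v\ne0$ and $h\ge0$ be vectors with $|v|\le|Av|+(I+|A|)h$. Then there is an index $j$ with
\[
|v_j|\le Mh_j\qquad\text{and}\qquad\|v\|\le K^2h_j\,.
\]
\end{lemma}

\begin{proof}
Otherwise $h\le M^{-1}|v|+K^{-2}\|v\|\one$. Take $v'$ from Lemma~\ref{cancel}. Since $M^{-1}\le\gamma$,
\begin{align*}
(1-\gamma)|v|\ &\le\ |Av|+M^{-1}|A||v|+7nK^{-2}\|v\|\one\\
&\le\ (1+\gamma)(1-\gamma)^{-w}|Av'|+7nK^{-2}\|v'\|\one\,.
\end{align*}
We multiply by $(1+\gamma)/(1-\gamma)\le2$. Because $(w+3)\gamma\le1/(3m)$, we have
\[
\frac{(1+\gamma)^2}{(1-\gamma)^{w+1}}\ \le\ \frac1{1-(w+3)\gamma}\ \le\ 1+\frac1{2m}\,,
\]
and so $|v'|\le(1+\frac1{2m})|Av'|+14nK^{-2}\|v'\|\one$. Hence there is a $D$ with $\|D\|\le1+\frac1{2m}$ and $\|(I-DA)v'\|\le14nK^{-2}\|v'\|$. Lemma~\ref{cond} gives $\|v'\|\le14nK^{-1}\|v'\|$. This is impossible, as $v'\ne0$ and $K>14n$.
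\end{proof}

\begin{proof}[Proof of Theorem~\ref{signthm}]
By positive homogeneity we may assume $\|c\|=1$. Then $y\in[-K,K]^n$.

\smallskip
(1): We maintain finite sets $X_1,\dots,X_n\subset[-K,K]$, all equal to $\{-K,K\}$ at the start. A \textit{cell} is a product of intervals $[x_j-h_j,x_j+h_j]$ whose end points are consecutive elements of $X_j$. It is \textit{admissible} if
\begin{align}\label{adm}
|F(x)|\ \le\ (I+|A|)h\,.
\end{align}
By \eqref{slope}, a cell containing $y$ is admissible, so admissible cells always exist. We repeat the following round.
\begin{enumerate}
\item[(a)] Find any admissible cell, with center $x$ and half-widths $h$.
\item[(b)] If $\|F(x)\|\le K^{-4}$, return $x$.
\item[(c)] For every $j$, add to $X_j$ all points $x_j+\ell h_j$ in $[-K,K]$ with $\ell\in\mathbb Z$ and $|\ell|\le3M$.
\end{enumerate}

\textit{Number of rounds.} Consider a round that does not return, and let $v=x-y$. From $v=T(x)-T(y)+F(x)$ and \eqref{adm} we get $|v|\le|Av|+(I+|A|)h$. From \eqref{lip} we get $\|v\|>K^{-5}$. Lemma~\ref{close} provides an index $j$ with
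\[
|x_j-y_j|\le Mh_j\qquad\text{and}\qquad K^{-7}<h_j\le K\,.
\]
We charge the round to this index, which the algorithm need not know.

Suppose that a later round, with data $x'$ and $h'$, is charged to the same $j$, and that $h_j/2<h_j'<2h_j$. Then $|x_j'-x_j|\le M(h_j+h_j')<3Mh_j$. So some point $x_j+\ell h_j$ with $|\ell|\le3M$ is within $h_j/2<h_j'$ of $x_j'$. It lies in the interior of the later interval, hence in $[-K,K]$, and was therefore added to $X_j$ in the earlier round. This contradicts the definition of a cell.

Thus the values $\log h_j$ of the rounds charged to $j$ differ pairwise by at least one. The number of rounds is at most
\[
R\ \equiv\ n(8\log K+1)+1\ =\ O(n^2\log(nm))\,,
\]
and no $X_j$ ever has more than $G\equiv2+(6M+1)R$ elements.

\textit{Cost of a round.} Row $i$ of \eqref{adm} involves only the intervals with indices $j\in[n]$, $|j-i|\le k$. Form a layered graph whose $i$-th layer consists of the choices of these intervals that satisfy row $i$. Join two choices in consecutive layers if they agree on their common indices. The admissible cells correspond to the paths through all $n$ layers. A layer has at most $G^{2k+1}$ nodes, each with at most $G$ successors. So a round takes $O(nkG^{2k+2})$ operations. Since $M=(km)^{O(k)}$, the claim follows.

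\smallskip
(2): Let $U\subseteq[n]$ and fix the entries of $x$ outside $U$, with moduli at most $\beta$, where $\beta\ge1$. By \eqref{slope} and Lemma~\ref{cond}, the map $x_U\mapsto F_U(x)$ satisfies the analogue of \eqref{lip}. It is therefore injective with closed range, and by invariance of domain it is bijective. Comparing with $x_U=0$ shows that
\begin{align}\label{size}
\|F_U(x)\|\le1\quad\Longrightarrow\quad\|x_U\|\le K(2+7n\beta)\le K^2\beta\,.
\end{align}
For $0<\tau\le1$, the \textit{task} $(U,\beta,\tau)$ is to find $x_U$ with $\|F_U(x)\|\le\tau$. It is void for $U=\emptyset$. We must solve the task $([n],1,K^{-4})$, and we use two reductions.

\textit{Removing an index.} Let $i\in U$ and $U'=U\setminus\{i\}$. Let $x(t)$ be the vector with the given entries outside $U$, with $i$-th entry $t$, and with $F_{U'}(x(t))=0$. Put $g(t)=F_i(x(t))$. By \eqref{slope} and Cramer's rule, each difference quotient of $g$ has the form $\det(I-DA)_{UU}/\det(I-DA)_{U'U'}$. By Lemma~\ref{cond} it lies in $[K^{-1},K]$. So $g$ is increasing, and by \eqref{size} its zero $t^*$ lies in $[-K^2\beta,K^2\beta]$.

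We bisect this interval. At a midpoint $t$ we set $x_i=t$ and solve the task $(U',K^2\beta,K^{-2}\tau)$. The result $\tilde x$ satisfies
\[
|F_i(\tilde x)-g(t)|\ \le\ 7nK\cdot K^{-2}\tau\ \le\ \tau/2\,.
\]
If $|F_i(\tilde x)|\le\tau$, then $\tilde x$ solves the original task. Otherwise $g(t)$ has the sign of $F_i(\tilde x)$, which tells us the half containing $t^*$, and $|t-t^*|>\tau/(2K)$. The bisection therefore ends after $O(\log(K\beta/\tau))$ steps.

\textit{Splitting.} Let $U$ be an interval of indices. If it has at most $k$ elements, remove them one by one. Otherwise remove $k$ consecutive indices in its middle. This leaves a lower interval $U_1$ and an upper interval $U_2$, each of at most half the size. Since $A$ has upper bandwidth $k$, the map $F_{U_1}$ does not depend on $x_{U_2}$. To solve a task $(U_1\cup U_2,\beta,\tau)$, we thus solve $(U_1,\beta,\tau)$ with $x_{U_2}=0$, and then $(U_2,K^2\beta,\tau)$. The last bound is valid by \eqref{size}.

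The recursion has depth $p=O(k\log n)$. From one level to the next, $\beta/\tau$ grows by a factor of at most $K^4$, so each task calls $O(p\log K)$ subtasks. The total cost is $n^2\cdot O(p\log K)^p=(n\log m)^{O(k\log n)}$.
\end{proof}

\section{Signed Gaussian elimination}\label{sec:sge}

The \textit{corrected SGE} scales the system as in Section~\ref{sec:prelim}, sets $J=[n]$ and $\Sigma=0$, and then repeats the following steps.
\begin{enumerate}
\item[(i)] Compute $\hat z$ and $c$ by \eqref{reduced}. If $c=0$, in particular if $J=\emptyset$, undo the scaling and return $\hat z$.
\item[(ii)] Compute a corrector $x$ and put $\tilde c=c+Ax$.
\item[(iii)] Choose $i\in J$ with $|\tilde c_i|$ maximal, set $\Sigma_{ii}=\sign(\tilde c_i)$, and remove $i$ from $J$.
\end{enumerate}
Without the scaling and with $x=0$, this is the method of \cite{Rad16}.

\begin{theorem}\label{main}
Let $A\in\Mn$ with $\rr(A)<1$, let $b\in\R^n$, and let $m\ge2$ be an integer with $\rr(A)\le1-1/m$. The corrected SGE computes the exact solution of \eqref{ave} in
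\begin{enumerate}
\item $n^{O(k)}(km)^{O(k^2)}$ operations if $A$ has bandwidth $k$;
\item $(n\log m)^{O(k\log n)}$ operations if $A$ has upper bandwidth $k$.
\end{enumerate}
The same bounds can be achieved without knowledge of $m$. For rational data of encoding length $L$, all numbers that occur have length polynomial in $L$ and $\log m$. In particular, every rational AVE with $\rr(A)<1$ and upper bandwidth $k$ can be solved in $L^{O(k\log n)}$ bit operations.
\end{theorem}

\begin{proof}
By Proposition~\ref{rule} every pass fixes a correct sign. When $c=0$ we have $z=\hat z$, as shown in Section~\ref{sec:sign}; for $J=\emptyset$ this is immediate. At most $n$ correctors are needed, and the other work is $O(n^4)$. Theorem~\ref{signthm} gives both bounds.

If $m$ is unknown, try the values $2,4,16,\dots$, squaring each time. Abandon a trial if no admissible cell exists, if a loop exceeds the bound proved for that value, or if $\tilde c_J=0$. Accept a result only if it satisfies \eqref{ave}. The matrices $I-A\Sigma$ are regular in all trials. A trial with a value at most $m^2$ succeeds, so only the constants in the exponents change.

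Now let the data be rational. The scaling factors are products of at most $n$ weights, and each $\hat z$ solves a linear system in the scaled data. In part (1) of Theorem~\ref{signthm}, the grid points and centers are multiples of $2^{-\lceil R\rceil}$ in $[-K,K]$. In part (2), each entry of $x$ arises from $O(p\log K)$ bisections of an interval with integer end points of modulus $K^{O(p)}$. So all lengths are polynomial.

It remains to bound $m$. If $\rr(A)>0$, then $\rr(A)$ is an eigenvalue of some $SA$. With a common denominator $q$ of the entries of $A$ we get
\[
q^{-n}\ \le\ \det(I-SA)\ \le\ (1-\rr(A))\,(1+\|A\|)^{n-1}.
\]
Hence $m$ can be chosen with $\log m=L^{O(1)}$.
\end{proof}

The exponents are large, and we make no claim of practical efficiency. For $k=1$ the dependence on $m$ can be avoided by a recursion over subproblems in the manner of \cite{GS12}.

\begin{remark}
Let $A$ be tridiagonal with $\rr(A)<1$. Solve the AVEs $(A_{UU},b_U)$ for all intervals $U\subseteq[n]$ in order of increasing size. Deleting an index splits $U$ into at most two uncoupled smaller intervals, so Lemma~\ref{delete} gives each sign in $O(1)$ operations. One tridiagonal linear system then gives the solution on $U$. The total is $O(n^3)$.
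\end{remark}

\section{The uncorrected rule and the full step Newton method}\label{sec:newton}

We say that the \textit{uncorrected rule holds} for $A$ if, for every $b$, the solution of \eqref{ave} has $\sign(z_i)=\sign(b_i)$ whenever $|b_i|=\|b\|$. The full step Newton method (FN) iterates $z^{\ell+1}=(I-AS_\ell)^{-1}b$, where the signature $S_\ell$ has the entry $1$ exactly where $z^\ell$ is nonnegative.

Condition (C4) ensures neither the rule nor the convergence of FN. Both
\[
A_1\equiv\frac25\begin{bmatrix}1&1&0\\-1&0&-1\\0&1&1\end{bmatrix}
\qquad\text{and}\qquad
A_2\equiv\frac49\begin{bmatrix}1&-1&0\\1&0&-1\\0&1&1\end{bmatrix}
\]
satisfy it. For $A_1$ and $b=(10,11,10)^\intercal$ the solution is $z=(20,-5,20)^\intercal$, so the rule fails. For $A_2$ and $b=(2,3,3)^\intercal$, FN cycles through
\[
\tfrac9{713}(110,-1,427)^\intercal,\qquad\tfrac9{13}(14,11,-1)^\intercal,\qquad\tfrac9{713}(-2,359,275)^\intercal .
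\]
Within the range $\rho(|A|)<1$, the next theorem gives the weakest condition on $|A|$ that ensures the rule. The estimate behind it is of the Hansen--Bliek--Rohn type; see \cite{Hla18} for such enclosures of AVE solutions. The passage from the rule to the two solvers follows \cite{RR20}.

\begin{theorem}\label{exact}
Let $P\in\Mn$ be nonnegative with $\rho(P)<1$. The uncorrected rule holds for all $A$ with $|A|=P$ if and only if $H\equiv(I-P)^{-1}$ is strictly diagonally dominant by rows. In that case, for all $A$ with $|A|\le P$, the rule holds, the uncorrected SGE is correct, and FN reaches the solution from any start in at most $n+1$ steps.
\end{theorem}

\begin{proof}
Fix $i$ and let $J=[n]\setminus\{i\}$. Row $i$ of $H(I-P)=I$ gives $H_{iJ}(I-P_{JJ})=H_{ii}P_{iJ}$, whence
\begin{align}\label{sigma}
\sigma_i\ \equiv\ P_{iJ}(I-P_{JJ})^{-1}\one\ =\ \sum_{j\ne i}H_{ij}/H_{ii}\,.
\end{align}
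So the condition on $H$ says that all $\sigma_i<1$. If $|A|\le P$, the vector $\zeta$ of Lemma~\ref{delete} satisfies $|\zeta|\le(I-P_{JJ})^{-1}|b_J|$, and thus $\bigl|A_{iJ}|\zeta|\bigr|\le\sigma_i\|b\|$. This proves sufficiency. For necessity let $b=\one$ and let $A$ be $P$ with row $i$ negated. Lemma~\ref{delete} then gives $\sign(z_i)=\sign(1-\sigma_i)$.

Now let all $\sigma_i<1$ and $|A|\le P$. For $b=0$ both solvers return $z=0$. Otherwise let $|b_i|=\|b\|$ and $s=\sign(b_i)$. Eliminating $z_i$ leaves an AVE for $z_J$ with matrix
\[
\bar A=A_{JJ}+\frac{sA_{Ji}A_{iJ}}{1-sa_{ii}}\,,\qquad
|\bar A|\ \le\ \bar P\equiv P_{JJ}+\frac{P_{Ji}P_{iJ}}{1-p_{ii}}\,.
\]
The matrix $(I-\bar P)^{-1}=H_{JJ}$ is nonnegative, so that $\rho(\bar P)<1$, and it is strictly diagonally dominant. By induction the SGE is correct.

For FN we show by induction on $n$ that $S_\ell z=|z|$ for all $\ell\ge n$, which implies $z^{n+1}=z$. This is trivial for $b=0$. Otherwise note that $z^{\ell+1}$ solves the AVE with matrix $AS_\ell S_{\ell+1}$, for which the rule holds. So $z_i^\ell$ has the correct sign $s$ for all $\ell\ge1$, which settles $n=1$. For $n>1$ it follows that $z_J^1,z_J^2,\dots$ is an FN sequence for the reduced AVE, and the induction hypothesis applies.
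\end{proof}

\begin{proposition}
The condition of Theorem~\ref{exact} holds for $P=|A|$ under each of (C1)--(C3), and also if $|A|$ is symmetric and tridiagonal with $\|A\|\le3/5$. The constant $3/5$ cannot be increased.
\end{proposition}

\begin{proof}
Let $n\ge2$. Under (C1) and (C2) the row sums of $H$ are at most $2$ and $H_{ii}\ge1$. The first inequality is strict under (C1), the second under (C2). Under (C3) we have $P_{iJ}\one<1/3$ and $(I-P_{JJ})^{-1}\one\le3\cdot\one$, so $\sigma_i<1$.

Let $P$ be symmetric and tridiagonal with $\|P\|\le3/5$. By \eqref{sigma} the $\sigma_i$ are monotone in $P$, so we may raise the diagonal until $P\one=\frac35\one$. Then $H\one=\frac52\one$, and we must show $H_{ii}>5/4$. The vector $\varphi_j=3^{-|j-i|}$ satisfies $\sum_j\varphi_j^2<5/4$ and $(\varphi_j-\varphi_{j+1})^2=\frac25(\varphi_j^2+\varphi_{j+1}^2)$. Therefore
\[
\varphi^\intercal(I-P)\varphi
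=\frac25\sum_j\varphi_j^2+\sum_{j<n}p_{j,j+1}(\varphi_j-\varphi_{j+1})^2
\le\frac{16}{25}\sum_j\varphi_j^2<\frac45\,.
\]
As $I-P$ is positive definite, the Cauchy--Schwarz inequality gives $1=\varphi_i^2\le H_{ii}\,\varphi^\intercal(I-P)\varphi$. Hence $H_{ii}>5/4$.

For sharpness let $3/5<r<1$, and write $r=2\lambda/(1+\lambda^2)$ with $1/3<\lambda<1$. Let $P$ have the entries $r/2$ next to the diagonal and zeros elsewhere, let $n$ be odd, and let $i$ be the middle index. As $n\to\infty$, the Neumann series shows that the entries of $(I-P_{JJ})^{-1}\one$ at distance $\ell$ from $i$ increase to the bounded solution of
\[
u_0=0\,,\qquad u_\ell=1+\tfrac r2(u_{\ell-1}+u_{\ell+1})\quad(\ell\ge1)\,.
\]
This solution is $u_\ell=(1-\lambda^\ell)/(1-r)$. Thus $\sigma_i\to ru_1=2\lambda/(1-\lambda)>1$.
\end{proof}

\section{Comparison with known ranges}\label{sec:compare}

Even for fixed $k$ and $m$, the matrices of Theorem~\ref{main} need not satisfy any norm condition, and their optimized handicap can be exponential. Let $n\ge5$ be odd and define $A$, of bandwidth $2$, by
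\[
(Av)_i\ \equiv\ \alpha v_i-\beta(v_{i-1}+v_{i+2})\,,\qquad\alpha=0.988\,,\quad\beta=0.03\,,
\]
where entries with indices outside $[n]$ are zero.

We first show $\rr(A)\le0.998$, so that $m=500$ is valid for all $n$. Let $\lambda$ be real with $|\lambda|\ge0.998$, and let $S$ be a signature. Each diagonal entry $t_i$ of $\lambda S-A$ satisfies $t_i\ge0.01$ or $t_i\le-1.986$. Let $p_i$ be the $i$-th leading principal minor of this matrix, divided by $t_1\cdots t_i$. Then $p_0=p_1=p_2=1$ and
\[
p_i=p_{i-1}+\frac{\beta^3}{t_{i-2}t_{i-1}t_i}\,p_{i-3}\,,\qquad
\frac{\beta^3}{t_{i-2}t_{i-1}t_i}\ \ge\ -\frac{0.27}{1.986}\ >\ -\frac4{27}\,.
\]
Induction gives $p_i\ge\frac23p_{i-1}>0$. Hence $\lambda$ is not an eigenvalue of $SA$.

The leading $3\times3$ block of $A$ has complex eigenvalues of squared modulus $\alpha^2+\alpha\beta+\beta^2>1$. So $\rho(|A|)>1$, and every matrix diagonally similar to $A$ has all its $p$-norms above one.

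Splitting $z$ into its positive and negative parts turns \eqref{ave} into an LCP with matrix $Q=(I+A)^{-1}(I-A)$. Its optimized handicap \cite{EV26} is the infimum of all $\kappa\ge0$ for which there are weights $\omega_i>0$ with
\[
\sum_i\omega_i\max\{0,-x_i(Qx)_i\}\ \le\ (1+4\kappa)\sum_i\omega_i\max\{0,x_i(Qx)_i\}\qquad\text{for all }x\,.
\]
For $x=(I+A)v$ we have $x_i(Qx)_i=v_i^2-(Av)_i^2$. We test two vectors. For $v_i=(-4/5)^{i-1}$, only the index $1$ contributes on the right, and $(Av)_n=1.0255\,v_n$. For $v_{2j+1}=(-1/2)^j$ and $v_{2j}=0$, only the index $n$ contributes on the right, and $(Av)_1=1.003\,v_1$. This gives
\[
0.05\,(16/25)^{n-1}\omega_n\le(1+4\kappa)\,\omega_1\,,\qquad
0.006\,\omega_1\le(1+4\kappa)\,2^{-(n-1)}\omega_n\,.
\]
Multiplying, we obtain $(1+4\kappa)^2\ge0.0003\,(32/25)^{n-1}$. On this family the bounds of \cite{EV26,MVV26} are therefore exponential in $n$, while that of Theorem~\ref{main} is polynomial.

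\end{document}
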